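\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\ri}{\operatorname{ri}}

\title{What Can a Bias Attractor Absorb?\\ Width Laws for Imbalanced Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-labeling on imbalanced data trains a classifier against biased targets. The bias adaptive classifier counters this with a bias attractor, a small residual network that reads the logits, is meant to absorb the bias during training, and is discarded at test time. We ask which biases it can absorb and how wide it must be. For fixed features, we study the least width at which a given linear classifier becomes stationary on $n$ samples. The answer depends on a convex-order comparison between the class centroids and the conditional mean of the features given the logits. If the comparison holds strictly, bounded width suffices. If it fails, the least width is $\Theta(n)$ for two classes and $\Theta(n/\log n)$ for three or more, however the attractor is trained. For two classes we also express the width, up to additive terms, as the value of a linear program, and we find its sharp small-bias constant for Gaussian mixtures. In Gaussian mixtures, class imbalance of any ratio costs bounded width, whereas pseudo-labels from a slightly tilted teacher cost nearly linear width.
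\end{abstract}

\section{Introduction}

Pseudo-labeling methods such as FixMatch \citep{sohn} let a model supply its own targets for unlabeled data. Under class imbalance these targets carry two kinds of bias: the classes appear in skewed proportions, and some samples are systematically assigned to the wrong class.

The L2AC method of \citet{wang} treats both with one device. A network with one hidden layer, the \emph{bias attractor}, reads the logits of the linear classifier and adds a correction to them. The corrected logits are fitted to the biased data, while an upper-level problem tunes the attractor so that the uncorrected classifier does well on a balanced set. The authors motivate the design by universal approximation, and they close by suggesting that it should handle biases more complex than imbalance. Their convergence theorem bounds the upper-level gradient. It leaves a prior question open: \emph{is there any attractor under which training would stop at the unbiased classifier, and how wide must it be?}

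An example shows what is at stake. Take two spherical Gaussian classes and aim at the balanced Bayes classifier. With true labels and any imbalance ratio, a bounded number of hidden units makes this classifier exactly stationary. Now let the labels come from a logistic teacher whose weight vector is tilted by a small fixed angle. The number of units needed becomes proportional to the sample size. Thus an attractor of fixed width must fail once there are enough pseudo-labeled data. Table~\ref{tab} gives the general picture.

\begin{table}[h]
\centering
\caption{Least attractor width that makes a classifier stationary on $n$ samples. The label moment $M$ and the convex set $\Z$ are defined in Section~\ref{sec:abs}.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Position of $M$ & Example in a Gaussian mixture & $2$ classes & $\ge3$ classes\\
\midrule
Relative interior of $\Z$ & imbalance, class-conditional label noise & $O_P(1)$ & $O_P(1)$\\
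Outside $\Z$ & pseudo-labels from a tilted teacher & $\Theta(n)$ & $\Theta(n/\log n)$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. (1) We characterize the absorbable biases and prove the matching bounds of Table~\ref{tab}, with no parametric assumption on the features. (2) We show that a narrower attractor leaves a gradient of constant size throughout a neighborhood of the target classifier, whatever the upper-level algorithm does. (3) For two classes we reduce the width to a total variation program, and we evaluate that program in Gaussian mixtures.

\section{Related Work}

\noindent\textbf{Logit correction for imbalanced learning} is well understood when the correction is a constant vector. \citet{menon} proved that an offset by the log class prior is consistent for the balanced error, and \citet{cortes} studied the consistency of generalized versions. In the semi-supervised setting, \citet{cheng} described how such offsets change each gradient step. Corrections learned by bi-level optimization appear in \citet{li} and \citet{wang}, and \citet{ivanova} found a failure mode in the dynamics of bi-level reweighting. These works concern particular corrections or particular algorithms. To our knowledge, no earlier work characterizes what a learned nonlinear correction can absorb or bounds the width it needs.

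\noindent\textbf{Regression under link violation} is the closest statistical precedent. \citet{brillinger} and \citet{liduan} showed that, for features with linear conditional means, the link function does not affect the direction of a fitted index. The population obstruction in our Gaussian example rests on the same idea. For two classes, our set $\Z$ is the lift zonoid \citep{koshevoy} of the conditional mean of the features, and its relation to the convex order goes back to \citet{blackwell}. Our main results concern finite samples, where a wide attractor can overcome the population obstruction.

\noindent\textbf{Network capacity and fair division} supply our tools. Memorization by thin slabs is due to \citet{baum}. Logarithmic gains in capacity are known from VC dimension lower bounds \citep{sakurai,maass}, and our counting argument follows \citet{cover} and \citet{bartlett}. These results do not determine our width: the attractor must match a fixed number of moments exactly, and it need not fit any label. We obtain exact matching from a theorem of \citet{sw}. The two-class constant comes from the growth rate of the upward truncated variation of Brownian motion with drift. That rate is known \citep{lm}, and we rederive it in the form we need.

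\section{Methodology}

\subsection{Problem setup and baselines}

We freeze the feature extractor. A sample has a feature $z\in\R^d$ and a target $y$ in the probability simplex $\mathcal P\subset\R^K$. The target may be a label or a hard or soft pseudo-label. Put $x=(1,z)\in\R^D$ with $D=d+1$. Norms are Euclidean or Frobenius, and a vector is \emph{positive} if all its entries are.

A linear classifier is a matrix $\phi$ in $\mathcal V=\{V\in\R^{K\times D}:\one^\top V=0\}$, with logits $u=\phi x$. The attractor reads either $v=u$ or $v=\sm(u)$, and all our results hold for both choices. In both cases $v$ determines $u$ and lies in a hyperplane, which we identify with $\R^{K-1}$. An attractor of width $h$ is a ReLU network
\[
\Delta f_\omega(v)=a_0+\sum_{j=1}^h a_j\,(w_j\cdot v+b_j)_+,\qquad a_j\in\R^K .
\]
Width zero is ordinary logit adjustment. As in L2AC, the gradient is stopped at the input of the attractor. The lower-level cross-entropy gradient is then
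\begin{equation}\label{eq:G}
G_n(\phi,\omega)=\frac1n\sum_{i=1}^n(q_i-y_i)x_i^\top,\qquad q_i=\sm\big(u_i+\Delta f_\omega(v_i)\big).
\end{equation}
We study the \emph{absorption width}
\[
h_n(\phi)=\min\{h:\ G_n(\phi,\omega)=0\text{ for some attractor of width }h\}.
\]
The case of interest is an unbiased $\phi$, but any fixed $\phi$ is allowed. Except in the deterministic Theorem~\ref{thm:lp}, we fix the distribution, let $n\to\infty$, and assume the following.
\begin{itemize}
\item[(A1)] The pairs $(z_i,y_i)$ are i.i.d., $z$ has a density, and $\E\|z\|^2<\infty$.
\item[(A2)] The weight block of $\phi$ (its last $d$ columns) has rank $K-1$.
\item[(A3)] The classes overlap: $g_0:=\min_{V\in\mathcal V,\,\|V\|=1}\E[\max_k(Vx)_k-y^\top Vx]>0$.
\end{itemize}
The law in (A1) may be a mixture of labeled and pseudo-labeled data. By (A1) and (A2), $v$ has a density. Condition (A3) is the population form of the usual condition for logistic regression to have a finite solution \citep{albert}. It holds whenever $\E[y\mid z]$ is almost surely positive.

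\subsection{Absorbable biases}\label{sec:abs}

The targets enter the population gradient only through $M=\E[yx^\top]$. Even a universal approximator can only produce predictions that are functions of $u$. Their moments form the set
\[
\Z=\{\E[q(u)x^\top]:\ q\text{ measurable with values in }\mathcal P\}.
\]
We call the bias \emph{absorbable} if $M\in\Z$, and \emph{strictly absorbable} if $M$ lies in the relative interior $\ri\Z$. The set $\Z$ depends on $\phi$ only through the row space of its weight block, so rescaling the logits or changing the intercepts has no effect on it.

Let $\pi_k=\E y_k$ be the class masses, which are positive by (A3). Let $c_k=\E[y_kz]/\pi_k$ be the centroids defined by the targets.

\begin{proposition}\label{prop}
The set $\Z$ is compact and convex. The bias is absorbable if and only if
\[
\sum_k\pi_kf(c_k)\le\E f\big(\E[z\mid u]\big)\quad\text{for every convex }f:\R^d\to\R .
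\]
It is strictly absorbable if and only if $M=\E[q(u)x^\top]$ for some almost surely positive $q$ with values in $\mathcal P$.
\end{proposition}

In words, the centroids may be no more spread out than the part of the features that the logits predict.

\subsection{Theoretical analysis}

On a finite sample the logits identify each point, so a wide attractor can get around the constraint $M\in\Z$. Our main theorem gives the price. Put
\[
r_n=n\quad\text{if }K=2,\qquad r_n=n/\log n\quad\text{if }K\ge3 .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If $M\in\ri\Z$, then for every $\eta>0$ there is $H$ such that $\Prob(h_n(\phi)\le H)\ge1-\eta$ for all large $n$.
\item[(ii)] If $M\notin\Z$, then there are $0<c<C$ such that $\Prob(c\,r_n\le h_n(\phi)\le C\,r_n)\to1$.
\end{enumerate}
\end{theorem}

Part (i) is exact. A bounded attractor cancels the sampling error of the gradient as well as its mean, even in feature directions that are independent of the logits. The upper bound in (ii) holds for every $\phi$ satisfying (A2), good or bad, and it works by memorizing the features. With three classes the logits fill a plane, where one strip can pick out order $\log n$ samples with similar features. This is the source of the logarithm.

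The lower bound survives approximation, in both the gradient and the classifier.

\begin{theorem}\label{thm:repel}
Suppose $\delta=\operatorname{dist}(M,\Z)>0$. There are a unit matrix $V$, a ball $U\subset\mathcal V$ around $\phi$ and a constant $c>0$, all independent of $n$, such that with probability tending to one,
\[
\langle V,G_n(\phi',\omega)\rangle\le-\delta/2
\]
for all $\phi'\in U$ and all attractors of width at most $c\,r_n$ with parameters bounded by $e^{\sqrt n}$. At $\phi'=\phi$, no bound on the parameters is needed.
\end{theorem}

Inside $U$, each step $\phi^{t+1}=\phi^t-\alpha_tG_n(\phi^t,\omega^t)$ therefore increases $\langle V,\phi^t\rangle$ by at least $\alpha_t\delta/2$. If $\sum_t\alpha_t=\infty$, the classifier cannot remain in $U$. This holds for every rule that chooses such attractors $\omega^t$, including rules with unlimited balanced data.

For $K=2$ we can locate the width on each data set. In this case we write $y,q\in[0,1]$ for first coordinates and $u$ for the difference of the two logits. Sort the samples by $u$, put $\TV(q)=\sum_i|q_{i+1}-q_i|$, and consider the linear program
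\begin{equation}\label{eq:lp}
L_n=\min\Big\{\TV(q):\ q\in[0,1]^n,\ \sum_i(q_i-y_i)x_i=0\Big\}.
\end{equation}

\begin{theorem}\label{thm:lp}
Let $K=2$ and $u_1<\dots<u_n$. Suppose that the $x_i$ span $\R^D$ and that \eqref{eq:lp} has a feasible point in $(0,1)^n$, which is necessary for $h_n(\phi)<\infty$. Then
\[
L_n-1-\tfrac12(u_n-u_1)\ \le\ h_n(\phi)\ \le\ L_n+16D^2 .
\]
\end{theorem}

\section{Results on Gaussian Mixtures}\label{sec:gauss}

Let $z\sim N(\mu_k,I_d)$ given true class $k$, with affinely independent means and arbitrary positive class priors. Let $\phi^*$ be the balanced Bayes classifier, whose logits are $\mu_k\cdot z-\|\mu_k\|^2/2$ after centering. Let $\Pi$ project onto the orthogonal complement of the differences $\mu_k-\mu_1$. Then $\xi=\Pi(z-\mu_1)$ is standard Gaussian on that complement and independent of $u$. The targets may follow any law satisfying (A3).

\subsection{Results for any number of classes}

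In this model $M$ never lies on the relative boundary of $\Z$, so the classification is complete.

\begin{corollary}\label{cor}
If $\E[y\xi^\top]=0$, then $h_n(\phi^*)=O_P(1)$. Otherwise $h_n(\phi^*)=\Theta(r_n)$ with probability tending to one. The first case includes true labels and class-conditional label noise. If $\E[y\mid z]=\sm(b+\Psi z)$ with $\one^\top\Psi=0$, the second case holds exactly when $\Psi\Pi\ne0$.
\end{corollary}

\subsection{Results for two classes}

Let $K=2$ and $d\ge2$. Put $\pi=\E y$, $\beta=\E[yu]$ and $\epsilon=\|\E[y\xi]\|$. Define
\[
T(t)=\frac{t}{1-e^{-t}},\quad T(0)=1,\qquad
\mathcal R=\min_{a,b\in\R}\big\{\E\,T(a+bu)-a\pi-b\beta\big\}\in(0,1].
\]
Thus $\mathcal R$ is the risk of the best affine recalibration of $u$, under the logistic loss with $\log(1+e^t)$ replaced by $T(t)$.

\begin{theorem}\label{thm:sharp}
There is a function $\kappa$, determined by $\pi$, $\beta$ and the law of $u$, such that $h_n(\phi^*)/n\to\kappa(\epsilon)$ in probability. It satisfies
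\[
\kappa(\epsilon)\ge\frac{\epsilon^2}{\mathcal R}\quad\text{for all }\epsilon\ge0,\qquad\qquad
\lim_{\epsilon\to0}\frac{\kappa(\epsilon)}{\epsilon^2}=\frac1{\mathcal R}.
\]
\end{theorem}

\subsection{Discussion}

\noindent\textbf{How does imbalance affect the price?} Suppose the targets give mass $\pi\le1/2$ to the minority class, and their minority centroid lies $s$ standard deviations off the line through the true means. Then $\epsilon=\pi s$. Taking $a=\log\pi$ and $b=0$ gives $\mathcal R\le3\pi\log(1/\pi)$, so
\[
h_n(\phi^*)\ \ge\ \frac{s^2}{3\log(1/\pi)}\,\pi n-o_P(n).
\]
Up to the logarithm, the attractor needs order $s^2$ units for every sample pseudo-labeled as minority.

\noindent\textbf{Are self-generated pseudo-labels covered?} At a fixed $\phi$, FixMatch pairs a strongly augmented view with the label that $\phi$ gives to a weakly augmented view. The pairs that pass the confidence threshold are i.i.d., so Theorem~\ref{thm:main} applies when their mixture with the labeled data satisfies (A1)--(A3). Theorem~\ref{thm:lp} needs no independence. Theorem~\ref{thm:repel} keeps the targets fixed while the classifier moves, as with a frozen teacher.

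\noindent\textbf{What remains open?} L2AC also trains the feature extractor, which changes both $M$ and $\Z$, so our results do not contradict its empirical gains. We do not treat its variant with $L_2$-normalized attractor input. Our upper bounds show that suitable attractors exist, but not that gradient descent finds them. When $M$ lies on the relative boundary of $\Z$, we prove only the bound $O(r_n)$. The sharp constant for $K\ge3$ is also open.

\section{Conclusion}

For fixed features, a convex-order condition describes what a bias attractor can absorb. Strictly absorbable biases cost bounded width. Biases that violate the condition cost width of order $n$ for two classes and $n/\log n$ for more, regardless of the upper-level algorithm. In Gaussian mixtures, class imbalance is of the first kind and the errors of a tilted teacher are of the second.

\begin{thebibliography}{99}\small
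\bibitem[Albert and Anderson(1984)]{albert} A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71, 1984.
\bibitem[Bartlett et~al.(2019)]{bartlett} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Baum(1988)]{baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 4, 1988.
\bibitem[Blackwell(1953)]{blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[Brillinger(1983)]{brillinger} D. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1983.
\bibitem[Cheng et~al.(2026)]{cheng} Y. Cheng, J. Zhang, X. Gao, W. Xing, and Z. Zhu. Learning dynamics of logits debiasing for long-tailed semi-supervised learning. arXiv:2608.30699, 2026.
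\bibitem[Cortes et~al.(2025)]{cortes} C. Cortes, M. Mohri, and Y. Zhong. Improved balanced classification with theoretically grounded loss functions. arXiv:2512.23947, 2025.
\bibitem[Cover(1965)]{cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, 14, 1965.
\bibitem[Harrison(1985)]{harrison} J. M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
\bibitem[Ivanova and Ablin(2023)]{ivanova} A. Ivanova and P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
\bibitem[Koshevoy and Mosler(1998)]{koshevoy} G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli}, 4, 1998.
\bibitem[Li and Duan(1989)]{liduan} K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Ann. Statist.}, 17, 1989.
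\bibitem[Li et~al.(2021)]{li} M. Li, X. Zhang, C. Thrampoulidis, J. Chen, and S. Oymak. AutoBalance: Optimized loss functions for imbalanced data. In \emph{NeurIPS}, 2021.
\bibitem[{\L}ochowski and Mi{\l}o\'s(2013)]{lm} R. {\L}ochowski and P. Mi{\l}o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.}, 123, 2013.
\bibitem[Maass(1994)]{maass} W. Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6, 1994.
\bibitem[Menon et~al.(2021)]{menon} A. Menon, S. Jayasumana, A. Rawat, H. Jain, A. Veit, and S. Kumar. Long-tail learning via logit adjustment. In \emph{ICLR}, 2021.
\bibitem[Sakurai(1993)]{sakurai} A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In \emph{World Congress on Neural Networks}, 1993.
\bibitem[Sohn et~al.(2020)]{sohn} K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. In \emph{NeurIPS}, 2020.
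\bibitem[Stromquist and Woodall(1985)]{sw} W. Stromquist and D. R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.}, 108, 1985.
\bibitem[Wang et~al.(2023)]{wang} R. Wang, X. Jia, Q. Wang, Y. Wu, and D. Meng. Imbalanced semi-supervised learning with bias adaptive classifier. In \emph{ICLR}, 2023. arXiv:2207.13856.
\end{thebibliography}

\appendix

\section{Construction of the attractor}

This section is deterministic. We assume that the $v_i$ are distinct and that the $x_i$ span $\R^D$. Under (A1) and (A2), both hold almost surely for $n\ge D$. Fix a set $I$ of $D$ indices such that $(x_i)_{i\in I}$ is a basis.

\begin{lemma}[Exact completion]\label{lem:complete}
Let $\tilde q_i\in\mathcal P$ satisfy $\sum_i(\tilde q_i-y_i)x_i^\top=0$, with $\tilde q_i$ positive for $i\in I$. Let $B\supseteq I$. If attractors of width $h$ can bring $(q_i)_{i\notin B}$ arbitrarily close to $(\tilde q_i)_{i\notin B}$, then $h_n\le h+3|B|$.
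\end{lemma}

\begin{proof}
Along a direction that separates the samples, three units form a hat equal to $1$ at one sample and $0$ at all others. With $3|B|$ extra units we can thus give the $q_i$, $i\in B$, any positive values in $\mathcal P$. For $i\in B\setminus I$, choose them close to $\tilde q_i$. The equation $G_n=0$ then has a unique solution $(q_i)_{i\in I}$. It is close to $(\tilde q_i)_{i\in I}$, hence positive. Multiplying the equation by $\one^\top$ gives $\sum_{i\in I}(\one^\top q_i-1)x_i=0$, so these $q_i$ lie in $\mathcal P$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Given $N$ samples and a positive $p\in\mathcal P$, put $x(t)=x_i$ for $t\in[i-1,i)$. There is a coloring of $[0,N)$ by $K$ colors, with at most $2D(K-1)$ cut points, such that the integral of $x(t)$ over color $k$ is $p_k\sum_ix_i$.
\end{lemma}

\begin{proof}
\citet{sw} proved that, for $D$ nonatomic probability measures on an interval and any $\alpha\in[0,1]$, some union of at most $D$ intervals has measure $\alpha$ under all of them. The first coordinate of $x(t)$ is $1$. Adding a large multiple of it to the other coordinates and normalizing gives $D$ such measures. Apply the theorem with $\alpha=p_1$ and give the chosen set color $1$. Delete it, close the gaps, and repeat with $\alpha=p_2/(1-p_1)$, and so on. Each of the $K-1$ rounds adds at most $2D$ cuts.
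\end{proof}

A \emph{slab} is a set $\{v:e\cdot v\in A\}$, where $e\ne0$ and $A$ is an interval, possibly unbounded. A \emph{list} is a sequence of slabs $S_1,\dots,S_J$ covering the sample. Its \emph{cells} are $C_j=S_j\setminus\bigcup_{l<j}S_l$, and its \emph{cell sums} are $X_j=\sum_{v_i\in C_j}x_i$.

\begin{lemma}[Lists]\label{lem:list}
If $\sum_jp_jX_j^\top=\sum_iy_ix_i^\top$ for some positive $p_1,\dots,p_J\in\mathcal P$, then $h_n\le17KDJ$.
\end{lemma}

\begin{proof}
Perturb each slab, without changing which samples it contains, so that its normal separates the samples. For $i\in I$ in cell $j$, put $\tilde q_i=p_j$. Order the other samples of $C_j$ along the normal of $S_j$ and apply Lemma~\ref{lem:split} with $p_j$. Let $\tilde q_i$ record the lengths of the colors in the unit interval of sample $i$. Then $\sum_i(\tilde q_i-y_i)x_i^\top=0$.

Let $B$ consist of $I$ and the samples whose unit interval is cut, so that $|B|\le D+2KDJ$. In each cell, the remaining samples form at most $2KD$ runs, on each of which $\tilde q_i$ is one fixed basis vector $\mathbf e_k$. For each run, four units form a trapezoid along the normal of $S_j$. We take it equal to $1$ on samples whose projection lies in the range of the run, and to $0$ on all other samples. In particular it vanishes on samples outside $S_j$. Give it output weight $t^{J+1-j}\mathbf e_k$.

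A sample of $C_j$ outside $B$ receives nothing from earlier cells or from other runs of $C_j$. It receives $t^{J+1-j}\mathbf e_k$ from its own run and $O(t^{J-j})$ from later cells. Hence $q_i\to\tilde q_i$ as $t\to\infty$. Lemma~\ref{lem:complete} gives $h_n\le8KDJ+3|B|\le17KDJ$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

Let $m=\E[x\mid u]$, so that $\E[q(u)x^\top]=\E[q(u)m^\top]$. The admissible $q$ form a convex weak-$*$ compact subset of $L^\infty$, so $\Z$ is compact and convex. Maximizing pointwise gives its support function,
\begin{equation}\label{eq:supp}
\max_{A\in\Z}\langle V,A\rangle=\E\max_k(Vm)_k .
\end{equation}

If $M=\E[qx^\top]$, then $\pi_k=\E q_k$ and $\pi_kc_k=\E[q_k\,\E[z\mid u]]$. Jensen's inequality, summed over $k$, gives the stated inequality. Conversely, apply that inequality to $f(z)=\max_k(V(1,z))_k$. It gives
\[
\langle V,M\rangle=\sum_k\pi_k(V(1,c_k))_k\le\sum_k\pi_kf(c_k)\le\E\max_k(Vm)_k
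\]
for every $V$, so $M\in\Z$.

Suppose $M=\E[qx^\top]$ with $q$ positive, and suppose $\langle V,\cdot\rangle$ is maximized over $\Z$ at $M$. By \eqref{eq:supp}, all entries of $Vm$ agree almost surely, so $\langle V,\cdot\rangle$ is constant on $\Z$. Hence $M\in\ri\Z$. Conversely, let $M\in\ri\Z$, and let $M_0\in\Z$ correspond to $q\equiv\one/K$. Extending the segment from $M_0$ through $M$ gives $M=(1-\tau)M'+\tau M_0$ with $M'\in\Z$ and $\tau>0$. This represents $M$ by a $q$ with entries at least $\tau/K$. \qed

We call the last step the \emph{extension argument}. It applies equally to any polytope $\{\sum_jp_jX_j^\top:p_j\in\mathcal P\}$.

\section{Proof of Theorem~\ref{thm:main}}

The lower bound in (ii) is the case $\phi'=\phi$ of Theorem~\ref{thm:repel}, which is proved in Appendix~\ref{app:repel}. Here we prove the two upper bounds.

\subsection{Strictly absorbable bias}

\noindent\textbf{Step 1: a list that matches the population moment.}
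Given $r\ge1$, take an integer $N\ge8r^4$ and radii $\varrho_t=r\sqrt{1-t/N}$. At stage $t=0,\dots,N-2$, append finitely many halfspaces $\{e\cdot v>\varrho_{t+2}\}$, with $\|e\|=1$, that cover the compact shell $\varrho_{t+1}\le\|v\|\le\varrho_t$. Each meets the ball of radius $\varrho_t$ in a cap of diameter at most $2(\varrho_t^2-\varrho_{t+2}^2)^{1/2}\le1/r$. End the list with the whole space. Every cell then meets the ball of radius $r$ in a set of diameter at most $1/r$.

Approximating $m$ in $L^1$ by a continuous compactly supported function of $v$ shows that $\E[x\mid\text{cell}]\to m$ in $L^1$ as $r\to\infty$. Put $\nu_j=\E[x\,1\{v\in C_j\}]$. By \eqref{eq:supp}, the support functions of the polytopes $\{\sum_jp_j\nu_j^\top\}\subseteq\Z$ converge to that of $\Z$, uniformly on the unit sphere. Let $\mathcal E$ be the smallest subspace that contains $m$ almost surely. Fix $r$ so large that the $\nu_j$ span $\mathcal E$ and $M$ lies in the relative interior of the polytope.

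By the extension argument, $M=\sum_jp_j^0\nu_j^\top$, where all entries of the $p^0_j\in\mathcal P$ are at least some $\tau>0$. Write $j(i)$ for the cell of sample $i$. The residual
\[
R_n=\sum_i(y_i-p^0_{j(i)})x_i^\top
\]
has centered i.i.d.\ terms. Thus $\|R_n\|=O_P(\sqrt n)$, and also $\one^\top R_n=0$.

\noindent\textbf{Step 2: refining the list.}
Replace each slab by finitely many disjoint parallel slabs of probability at most $\rho$. Let $X_l$ be the new cell sums, and put $F(e)=\sum_l|e\cdot X_l|$. We claim that for all $A,\eta>0$, a sufficiently small $\rho$ gives
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\Prob\Big(\min_{\|e\|=1}F(e)<A\sqrt n\Big)\le\eta .
\end{equation}

We first treat $F_*=\min\{F(e):e\in\mathcal E^\perp,\|e\|=1\}$, assuming $\mathcal E^\perp\ne0$. Double primes denote projection onto $\mathcal E^\perp$. Since $\E[x''\mid v]=0$ and the cells are disjoint, the vectors $X_l''/\sqrt n$ converge jointly in law to independent $g_l\sim N(0,\Sigma_l)$. The sum $\Sigma=\sum_l\Sigma_l=\E[x''x''^\top]$ is positive definite on $\mathcal E^\perp$, because $z$ has a density. As $\rho\to0$,
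\[
\sum_l\E\|g_l\|^4\le3\operatorname{tr}\Sigma\cdot\max_l\operatorname{tr}\Sigma_l\to0 .
\]
Therefore $\max_l\|g_l\|\to0$ and $\sum_lg_lg_l^\top\to\Sigma$ in probability. It follows that
\[
\min_{e\in\mathcal E^\perp,\,\|e\|=1}\sum_l|e\cdot g_l|\ \ge\ \frac{\lambda_{\min}(\sum_lg_lg_l^\top)}{\max_l\|g_l\|}\to\infty
\]
in probability. This proves \eqref{eq:claim} with $F_*$ in place of the full minimum.

Now write a general unit vector as $e=e'+e''$ with $e'\in\mathcal E$. Merging the cells back into those of Step 1 can only decrease $F$. Since the $\nu_j$ span $\mathcal E$,
\begin{equation}\label{eq:coarse}
F(e)\ge c_1n\|e'\|-W_n ,
\end{equation}
where $c_1>0$ and $W_n=O_P(\sqrt n)$ is the total deviation of the merged cell sums from their means. With probability tending to one, $\sum_i\|x_i\|\le C_1n$, and then also $F(e)\ge\|e''\|F_*-C_1n\|e'\|$. None of $c_1,C_1,W_n$ depends on $\rho$. If $\|e'\|\ge1/2$, then \eqref{eq:coarse} suffices, and this covers the case $\mathcal E^\perp=0$. Otherwise the two bounds give
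\[
(1+C_1/c_1)F(e)\ge F_*/2-(C_1/c_1)W_n .
\]
This proves \eqref{eq:claim}.

\noindent\textbf{Step 3: cancelling the residual.}
The function $F$ is the support function of $\sum_l[-1,1]X_l$. By \eqref{eq:claim}, we can fix $\rho$ so that this set contains the centered ball of radius $2K\|R_n\|/\tau$, with probability at least $1-\eta$ for all large $n$. On that event, row $k<K$ of $R_n$ equals $\sum_l\theta_{lk}X_l^\top$ with $|\theta_{lk}|\le\tau/(2K)$. Put $\theta_{lK}=-\sum_{k<K}\theta_{lk}$, so that $R_n=\sum_l\theta_lX_l^\top$. For a new cell $l$ inside the old cell $j$, put $p_l=p_j^0+\theta_l$. These vectors are positive elements of $\mathcal P$ and satisfy the hypothesis of Lemma~\ref{lem:list}. The length of the list does not depend on $n$, which proves (i). \qed

\subsection{Covering marked points by strips}

\begin{lemma}\label{lem:strips}
Let $(v_i,\chi_i)$ be i.i.d., where $v_i\in\R^2$ has a density and the mark $\chi_i\in\{0,1\}$ may depend on $v_i$. For each $\eta\in(0,1)$ there is $C$ with the following property. With probability tending to one, some union of at most $Cn/\log n$ strips has indicator $\chi_i$ at $v_i$ for all but $6\eta n$ indices.
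\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac1{8\log(2e^3/\eta)},\quad k=\lfloor\gamma\log n\rfloor,\quad s=\frac1{\lfloor n/k\rfloor},\quad N=\lceil n^{1/4}\rceil,\quad w=n^{-7/8}.
\]
For large $n$ we have $k\le ns\le3k/2$. Take $N$ directions at angles $\pi l/N$. For each, partition the plane into parallel strips of probability $s$.

\emph{Regular strips.} Let $a_S=\Prob(v\in S,\chi=1)$. Call $S$ \emph{regular} if $a_S\ge\eta s$ and its width is at most $w$. In each direction, at most $2(\log n)/w+2$ strips wider than $w$ meet the disc of radius $\log n$. The wide strips therefore have total probability $o(1)$, and the irregular strips have marked mass at most $\eta+o(1)$, uniformly in the direction. Let $\theta(v)$ be the fraction of directions in which the strip through $v$ is regular. Markov's inequality gives
\begin{equation}\label{eq:theta}
\Prob(\chi=1,\ \theta(v)<1/2)\le2\eta+o(1).
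\end{equation}

\emph{Selection.} Call $S$ \emph{pure} if it contains exactly $k+1$ samples, all marked. Given that sample $1$ is marked and lies in a regular strip $S$, this has probability
\[
P_S=\binom{n-1}{k}a_S^k(1-s)^{n-1-k}\ge(\eta/2)^ke^{-3k}\ge n^{-1/8}.
\]
Retain each regular pure strip independently with probability $1/(\eta NP_S)$, which is at most $1$ for large $n$. Condition on $\chi_1=1$ and $v_1=v$, and let $Y$ count the retained strips through $v$. Then $\E Y=\theta(v)/\eta$. Counting incidences between samples and strips shows that the expected number of retained strips is at most $n/(\eta(k+1))$.

\emph{Second moment.} Let $S,S'$ be regular strips through $v$ in different directions. The sine of their angle is at least $2/N$, so $S\cap S'$ has diameter at most $wN$. By Lebesgue differentiation, for almost every $v$ its probability $b$ is $O(w^2N^2)=O(n^{-5/4})$, uniformly over such pairs. Summing over the number $j$ of other samples in $S\cap S'$,
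\[
\Prob(S,S'\text{ both pure})\le\sum_{j=0}^k\frac{n^{2k-j}\,b^j\,(a_Sa_{S'})^{k-j}}{j!\,((k-j)!)^2}\,(1-2s+b)^{n-1-2k}.
\]
Since $k^2/n\to0$ and $nb\to0$, the term $j=0$ is at most $(1+o(1))P_SP_{S'}$. The ratio of term $j$ to term $0$ is at most
\[
\frac1{j!}\Big(\frac{k^2b}{na_Sa_{S'}}\Big)^j\le\frac{(nb/\eta^2)^j}{j!}.
\]
The whole sum is thus at most $(1+o(1))P_SP_{S'}$, and $\E Y^2\le\E Y+(1+o(1))(\E Y)^2$. When $\theta(v)\ge1/2$, Chebyshev's inequality gives $\Prob(Y=0)\le2\eta+o(1)$. By \eqref{eq:theta} and dominated convergence, the expected number of uncovered marked samples is at most $(4\eta+o(1))n$. No unmarked sample is covered.

\emph{Concentration.} Let $Q$ be the minimum, over all families $\mathcal S$ of strips from our partitions, of $\eta^2(k+1)|\mathcal S|$ plus the number of samples at which the indicator of $\bigcup\mathcal S$ differs from the mark. We have shown that $\E Q\le(5\eta+o(1))n$. Changing one sample changes $Q$ by at most $1$. By the bounded differences inequality, $Q\le6\eta n$ with probability tending to one. A minimizing family then has at most $6n/(\eta\gamma\log n)$ strips and at most $6\eta n$ errors.
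\end{proof}

\subsection{The upper bound for arbitrary bias}\label{app:upper}

Suppose the samples are divided into groups whose sums $X_a$ satisfy
\begin{equation}\label{eq:crit}
\sum_a\max_k(VX_a)_k>\sum_iy_i^\top Vx_i\qquad\text{for all unit }V\in\mathcal V .
\end{equation}
The matrix $\sum_iy_ix_i^\top$ and the polytope $\{\sum_ap_aX_a^\top\}$ lie in the same translate of $\mathcal V$, and \eqref{eq:crit} places the matrix in the interior of the polytope there. The extension argument then represents it by positive $p_a$. So if each group is a union of cells of a list of length $J$, Lemma~\ref{lem:list} gives $h_n\le17KDJ$.

For $K=2$, let each sample be its own group and its own slab. By (A3) and the uniform law of large numbers on the unit sphere of $\mathcal V$, condition \eqref{eq:crit} holds with probability tending to one. Here $J=n$.

For $K\ge3$, choose a finite Borel partition $A_1,\dots,A_R$ of $\R^D$ such that $\E\|x-\E[x\mid\text{part}]\|\le g_0/4$. Put $\nu_a=\E[x\,1\{x\in A_a\}]$. For unit $V\in\mathcal V$, the map $x\mapsto\max_k(Vx)_k$ is $1$-Lipschitz, so
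\[
\sum_a\max_k(V\nu_a)_k\ge\langle V,M\rangle+3g_0/4 .
\]
For each $a$, apply Lemma~\ref{lem:strips} to the first two coordinates of $v$, with marks $1\{x\in A_a\}$. Concatenate the resulting slabs and append the whole space. This list has length $O(n/\log n)$. Put a sample in group $a$ if the first slab containing it was built for $A_a$, and in group $1$ if that slab is the whole space. All but $6R\eta n$ samples land in the group of their own part. By Cauchy--Schwarz,
\[
\sum_a\|X_a/n-\nu_a\|\le2\big(6R\eta\,\E\|x\|^2\big)^{1/2}+o_P(1).
\]
Choose $\eta$ so that the first term is at most $g_0/4$. Since $\frac1n\sum_iy_ix_i^\top\to M$, condition \eqref{eq:crit} holds with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:repel}}\label{app:repel}

\noindent\textbf{Step 1: the population gradient.}
Let $V$ be the unit matrix pointing to $M$ from its nearest point in $\Z$. Then $\E[(y-q(\phi x))^\top Vx]\ge\delta$ for every measurable $q$ with values in $\mathcal P$.

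Let $W$ be the weight block of $\phi$, and let $W^+$ be its pseudo-inverse. Put $z'=z+W^+(\phi'-\phi)x$ and $x'=(1,z')$. By (A2), $\phi x'=\phi'x$. As $\phi'\to\phi$, we have $x'\to x$ in $L^2$. The laws also converge in total variation, since $z$ has a density and the affine maps tend to the identity. Hence, uniformly in $q$,
\[
\E[q(\phi'x)^\top Vx]=\E[q(\phi x')^\top Vx']+o(1)=\E[q(\phi x)^\top Vx]+o(1).
\]
Choose $U$ so that $\E[(y-q(\phi'x))^\top Vx]\ge0.9\,\delta$ for all $\phi'\in U$ and all $q$.

Choose $b$ with $\E[\|x\|1\{\|x\|>b\}]<\delta/40$, and put $\ell_{\phi',\omega}=(y-q)^\top Vx\,1\{\|x\|\le b\}$, where $q$ is the prediction in \eqref{eq:G}. With probability tending to one, this truncation changes the population and sample means by at most $0.1\,\delta$ in total, uniformly in $\phi'$ and $\omega$.

\noindent\textbf{Step 2: counting attractors.}
Fix $\phi'$, the sample, and a width $1\le h\le n$. Each unit is active on a subset of the sample cut out by a halfspace of $\R^{K-1}$. There are at most $2n^{K-1}$ such subsets \citep{cover}. So there are at most $(2en^{K-1}/h)^h$ unordered collections of at most $h$ of them. Given the collection, each output coordinate is a constant plus a sum of affine functions restricted to these subsets. The array $(\Delta f_\omega(v_i))_{i\le n}$ therefore lies in a linear space of dimension at most $2K^2h$.

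Write $f=u+\Delta f_\omega(v)$ and $\eta=\delta/(40b)$. The value $q_k=1/(1+\sum_{l\ne k}e^{f_l-f_k})$ is continuous in the differences $f_l-f_k\in[-\infty,\infty]$. So $q$ is determined to within $\eta$ by comparing these differences with a finite grid that depends only on $K$ and $\eta$. Over the sample, these comparisons are the signs of $O(n)$ affine functions on a space of dimension at most $2K^2h$. By Sauer's lemma they take at most $(C_2n/h)^{2K^2h}$ patterns. Hence the arrays $(q_i)_{i\le n}$ have a uniform $\eta$-cover of size $\mathcal N$, where
\[
\log\mathcal N\le C_3\,h\log(2en^{K-1}/h).
\]

Take $h=\lfloor cr_n\rfloor$. For large $n$, the ratio $(\log\mathcal N)/n$ is $O(c\log(2e/c))$ if $K=2$, and $O(c)$ if $K\ge3$. Write $\E_n$ for the sample mean. Symmetrization and the maximal inequality for finite classes give, for small $c$ and large $n$,
\[
\E\sup_\omega|(\E_n-\E)\ell_{\phi',\omega}|\le2b\eta+4b\sqrt{2\log(2\mathcal N)/n}\le0.1\,\delta .
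\]
By bounded differences, the supremum exceeds $0.2\,\delta$ with probability at most $e^{-c'n}$, where $c'>0$ does not depend on $\phi'$. With Step 1, this proves the claim at $\phi'=\phi$ for unrestricted parameters.

\noindent\textbf{Step 3: the neighborhood.}
Take an $e^{-3\sqrt n}$-net of $U$. It has $e^{O(\sqrt n)}$ points, so Step 2 holds at all of them with probability tending to one. An attractor with the stated bounds is $O(ne^{2\sqrt n})$-Lipschitz. Moving $\phi'$ to the nearest net point thus changes $\ell_{\phi',\omega}$ by $o(1)$ uniformly. Altogether,
\[
-\langle V,G_n(\phi',\omega)\rangle\ge(0.9-0.1-0.2)\,\delta-o(1)\ge\delta/2 .\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:lp}}

For two classes, $q(u)$ is the logistic function of $u+\Delta(v(u))$, where $\Delta$ is a scalar ReLU network of width $h$ and $v$ is increasing in $u$.

\noindent\textbf{Lower bound.}
The knots split $[u_1,u_n]$ into at most $h+1$ intervals on which $\Delta(v(u))$ is monotone. Consider one of them, of length $\ell$. If $\Delta$ is nondecreasing there, then $q$ is monotone and has variation at most $1$. Otherwise $q'\le1/4$, so the upward variation is at most $\ell/4$ and the total variation is at most $1+\ell/2$. An attractor with $G_n=0$ therefore gives $L_n\le h+1+(u_n-u_1)/2$.

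\noindent\textbf{Upper bound.}
Mix an optimal point of \eqref{eq:lp} with the feasible point in $(0,1)^n$, giving the latter weight $1/n$. This yields a feasible $q^\circ\in(0,1)^n$ with $\TV(q^\circ)\le L_n+1$. Delete the indices in $I$ and close the gaps, which does not increase $\TV$. Let $q$ be an extreme point of the nonempty polytope
\[
\Big\{q\in[0,1]^{[n]\setminus I}:\ \sum_{i\notin I}(q_i-q_i^\circ)x_i=0,\ \TV(q)\le L_n+1\Big\}.
\]
At most $D+1$ maximal constant runs of $q$ have a value in $(0,1)$. Indeed, $\TV$ is locally linear in the run values. With more such runs, a small perturbation and its negative would both preserve $\TV$ and the $D$ equations.

Apply Lemma~\ref{lem:split} to each of these runs and record the color lengths as $\tilde q_i$. Put $\tilde q_i=q_i^\circ$ on $I$ and $\tilde q_i=q_i$ on the remaining indices. Then $\sum_i(\tilde q_i-y_i)x_i=0$. Let $B$ consist of $I$ and the cut samples, so that $|B|\le D+2D(D+1)$. Outside $B$, $\tilde q$ is a binary sequence with $s\le L_n+1+2(D+1)^2$ switches.

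Place a point on the $v$-axis between the two samples at each switch. The distance to these points, taken with alternating signs, has $s-1$ kinks. On the range of the data it is a network of width $s$; if $s=0$, use a constant instead. Large multiples of it, with the appropriate sign, drive $q_i$ to $\tilde q_i$ outside $B$. Lemma~\ref{lem:complete} gives $h_n\le s+3|B|\le L_n+16D^2$, since $D\ge2$. \qed

\section{Proofs for Section~\ref{sec:gauss}}

\subsection{Proof of Corollary~\ref{cor}}

The vector $\xi$ is a linear function of $x$, and $\E[q(u)\xi^\top]=0$ for every $q$. So $\E[y\xi^\top]\ne0$ implies $M\notin\Z$.

Suppose instead that $\E[y\xi^\top]=0$. We have $m=x-(0,\xi)=Px$ for a fixed matrix $P$. By \eqref{eq:supp}, for $V\in\mathcal V$,
\[
\max_{A\in\Z}\langle V,A\rangle-\langle V,M\rangle=\E\big[\max_k(VPx)_k-y^\top VPx\big].
\]
By (A3) this is positive unless $VP=0$, and in that case $\langle V,\cdot\rangle$ vanishes on $\Z$ and at $M$. Since $M$ and $\Z$ lie in one translate of $\mathcal V$, we get $M\in\ri\Z$. Theorem~\ref{thm:main} now applies in both cases.

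Targets drawn from the true class through a confusion matrix are independent of $\xi$. For a teacher $p=\sm(b+\Psi z)$, Gaussian integration by parts gives
\[
\E[y\xi^\top]=\E[\operatorname{diag}(p)-pp^\top]\,\Psi\Pi .
\]
The first factor is positive definite on $\one^\perp$, which contains the columns of $\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The hypotheses of Theorem~\ref{thm:lp} hold with probability tending to one, by the case $K=2$ of Appendix~\ref{app:upper}. Since $u_n-u_1=O_P(\sqrt{\log n})$, it suffices to find the limit of $L_n/n$.

\noindent\textbf{Step 1: duality.}
Define
\[
\Gamma(t_1,\dots,t_N)=\max_{s\in\{0,1\}^N}\Big\{\sum_is_it_i-\TV(s)\Big\},
\]
the ground-state problem of a random-field Ising chain. Averaging over level sets shows that the maximum over $[0,1]^N$ is the same. Linear programming duality gives
\begin{equation}\label{eq:dual}
L_n=\sup_{\lambda\in\R^D}\Big\{\sum_iy_i\,\lambda\cdot x_i-\Gamma(\lambda\cdot x_1,\dots,\lambda\cdot x_n)\Big\}.
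\end{equation}

The function $\Gamma$ is convex and $1$-Lipschitz in $\ell_1$. Under concatenation,
\[
\Gamma(t)+\Gamma(t')-1\le\Gamma(t,t')\le\Gamma(t)+\Gamma(t').
\]
Let $\Gamma_N$ be its value at $N$ i.i.d.\ Gaussians with mean $\theta$ and variance $\sigma^2$. Cutting into blocks and using the law of large numbers shows that $\Gamma_N/N$ converges in probability to a constant $\Lambda(\theta,\sigma)$, with
\begin{equation}\label{eq:block}
\E\Gamma_N-1\le N\Lambda(\theta,\sigma)\le\E\Gamma_N\qquad\text{for all }N.
\end{equation}
The function $\Lambda$ is jointly convex and $1$-Lipschitz in $\theta$. It satisfies $\Lambda(\theta,\sigma)\ge\theta_+=\Lambda(\theta,0)$.

\noindent\textbf{Step 2: the limit.}
Write $\lambda\cdot x=a+bu+w\cdot\xi$. Approximate $a+bu$ in $L^1$ by a function of $u$ that is constant on finitely many intervals. Sorting by $u$ leaves the $\xi_i$ i.i.d., so Step 1 applies on each interval. Hence
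\[
\tfrac1n\Gamma(\lambda\cdot x_1,\dots,\lambda\cdot x_n)\to\E\Lambda(a+bu,\|w\|)\quad\text{in probability.}
\]
We have $\Gamma(t)\ge\sum_i(t_i)_+-n$. By (A3), the objective in \eqref{eq:dual} is therefore at most $n(1-c\|\lambda\|)$ for all $\lambda$, with probability tending to one. It vanishes at $\lambda=0$, so the supremum may be restricted to a fixed ball. There the objectives divided by $n$ have Lipschitz constant $O_P(1)$, and so converge uniformly. Optimizing the direction of $w$ gives $L_n/n\to\kappa(\epsilon)$, where
\begin{equation}\label{eq:kappa}
\kappa(\epsilon)=\sup_{\sigma\ge0}\{\sigma\epsilon-\Phi(\sigma)\},\qquad
\Phi(\sigma)=\inf_{a,b}\{\E\Lambda(a+bu,\sigma)-a\pi-b\beta\}.
\end{equation}
The function $\Phi$ is convex, and $\Phi(0)=0$.

\noindent\textbf{Step 3: Brownian comparison.}
Put $T_\sigma(t)=4\sigma^{-2}\Lambda(\sigma^2t/4,\sigma)$. We claim that
\begin{equation}\label{eq:T}
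t_+\le T_\sigma(t)\le T(t),\qquad T_\sigma(t)\to T(t)\quad\text{as }\sigma\to0 .
\end{equation}
The first inequality follows from $\Lambda\ge\theta_+$. For the rest, let $X$ be Brownian motion with unit variance and drift $\theta=t/4$. Let $\Gamma^c_r$ be the supremum of $\int_0^rs\,dX-\TV(s)$ over binary step functions $s$ on $[0,r]$. Let $Y=X+A^--A^+$ be the reflection of $X$ in $[-1,1]$. The processes $A^\pm$ are continuous and nondecreasing, and they grow only when $Y=\pm1$ \citep{harrison}.

Summation by parts gives $\int_0^r s\,dY\le\TV(s)+2$, so $\Gamma_r^c\le A^+_r+2$. For a matching bound, let $s=1$ exactly at those times from which the next boundary point visited, counting the present, is $+1$. By continuity, $s$ has finitely many jumps on $[0,r]$. It jumps up only at $Y=-1$ and down only at $Y=1$, so $\int_0^rs\,dY\ge\TV(s)-2$. Also $\int_0^rs\,dA^-=0$ and $\int_0^rs\,dA^+=A_r^+$. Hence $|\Gamma^c_r-A^+_r|\le2$.

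Since $Y$ is bounded, $\E A_r^+-\E A_r^-=\theta r+O(1)$. For $\theta\ne0$, It\^o's formula for $e^{-2\theta Y}$ gives $\E A^-_r=e^{-4\theta}\E A^+_r+O(1)$. For $\theta=0$, It\^o's formula for $Y^2$ gives $\E A_r^++\E A_r^-=r/2+O(1)$. In both cases,
\[
\E\Gamma^c_r=rT(t)/4+O(1).
\]

The increments of $X$ on a grid of mesh $\sigma^2$ are i.i.d.\ $N(\sigma^2t/4,\sigma^2)$. Restricting the jumps of $s$ to this grid gives $\Gamma_N\le\Gamma^c_{N\sigma^2}$, and so $T_\sigma\le T$. Conversely, fix $r$ and let $N=\lfloor r/\sigma^2\rfloor$. By path continuity, $\liminf_{\sigma\to0}\Gamma_N\ge\Gamma_r^c$. As $\Gamma_N\ge0$, Fatou's lemma and \eqref{eq:block} give $\liminf_{\sigma\to0}rT_\sigma(t)/4\ge\E\Gamma_r^c-1$. Letting $r\to\infty$ proves \eqref{eq:T}.

\noindent\textbf{Step 4: small bias.}
Rescaling $a$ and $b$ in \eqref{eq:kappa} gives
\[
4\sigma^{-2}\Phi(\sigma)=\inf_{a,b}\{\E T_\sigma(a+bu)-a\pi-b\beta\}\le\mathcal R .
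\]
Hence $\kappa(\epsilon)\ge\sup_\sigma\{\sigma\epsilon-\mathcal R\sigma^2/4\}=\epsilon^2/\mathcal R$.

By \eqref{eq:T} and dominated convergence, the convex functions in the infimum converge pointwise, hence locally uniformly, to the function defining $\mathcal R$. By (A3), all of them are bounded below by
\[
\E[(a+bu)_+-y(a+bu)]\ge c\,\|(a,b)\| .
\]
So the infima converge, and $4\sigma^{-2}\Phi(\sigma)\to\mathcal R$. The same bound shows that the minimum defining $\mathcal R$ is attained. It is positive because $T(t)>t_+$, and it is at most $T(0)=1$.

Finally, fix $0<\mathcal R'<\mathcal R$. Then $\Phi(\sigma)\ge\mathcal R'\sigma^2/4$ on some interval $[0,\sigma_0]$. By convexity, $\Phi(\sigma)\ge\mathcal R'\sigma_0\sigma/4$ for $\sigma\ge\sigma_0$. For $\epsilon\le\mathcal R'\sigma_0/4$, formula \eqref{eq:kappa} therefore gives $\kappa(\epsilon)\le\epsilon^2/\mathcal R'$. Letting $\mathcal R'\to\mathcal R$ completes the proof. \qed

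\end{document}
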